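# Why Does Mixing Seeds Bound the Decaying Fraction? A Proof by Flipping One Sign at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

On how many instances is a larger model worse than a smaller one? Zhong et al. (2021) bound this fraction from below by counting the instances that look worse and subtracting the count from a baseline that mixes the two sizes. Their proof rests on stochastic dominance between signed sums of binomial variables. We give a self-contained proof of the full theorem from one observation: an odd function on $\{-1,0,1\}$ is linear. The proof needs no binomial distribution, dominance theorem, or coupling. It also gives an exact formula for the expected value of the estimator, and it allows a smaller and a larger model to share a seed.

## 1 Introduction

Retraining a model with a new random seed changes many of its predictions. A larger model can therefore look worse than a smaller one on an instance purely by chance. Zhong et al. (2021) correct for this with a baseline that compares two groups of runs, each containing both model sizes in equal numbers. Their main theorem (their Theorem 1) says that, in expectation, the corrected count does not exceed the number of instances where the larger model really is worse.

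Earlier work explains parts of this picture. Tusher et al. (2001) estimate false discoveries by permuting group labels. Symmetry justifies such a baseline when the two sizes are equally accurate, but the theorem must also cover instances where the larger one is strictly better. Hemerik (2025) treats such one-sided hypotheses when the test statistics are symmetric about their means, which can fail for binary outcomes. The only proof of the theorem that we know is the original one, which invokes the stochastic ordering of binomial distributions. Klenke and Mattner (2010, Section 1.1) describe a coupling by uniform variables as the simplest proof of that ordering.

A tempting shortcut is to compare means. The baseline has mean zero, while the estimated improvement has nonnegative mean wherever the larger model is at least as good. In general, however, means do not order tail probabilities.

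We show that the shortcut works if it is taken **one sign at a time**. After pairing the runs, the estimate and the baseline are sums of the same terms, with half of the signs reversed. Each term lies in $\{-1,0,1\}$, so reversing its sign changes a tail probability by an exact multiple of its mean.

The devices involved are classical. Paired binary differences appear in McNemar (1947), sign reversal of paired differences in Fisher (1935), and replacement of one summand at a time in Lindeberg (1922). The resulting formula is a finite-difference relative of the Margulis–Russo formula (Margulis, 1974; Russo, 1981). Our contribution is to combine them into a direct proof of this theorem.

Sections 2 and 3 recall the definitions. Section 4 gives the complete proof, compares it with the earlier one, and records what else it shows.

## 2 Models, Seeds, and Predictions

We use the setting of Zhong et al. (2021). There is a finite, nonempty evaluation set $\mathcal T$, a smaller model size $s_1$, and a larger size $s_2$. For an integer $k\ge1$, seeds $R_1,\dots,R_{2k}$ train models of size $s_1$, and seeds $R_{2k+1},\dots,R_{4k}$ train models of size $s_2$. Each seed is distributed as a generic seed $R$.

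**Notation.** Let $c^s_{R,i}\in\{0,1\}$ indicate that size $s$ with seed $R$ answers instance $i$ correctly. When $i$ is fixed, we abbreviate

$$x_j:=c^{s_1}_{R_j,i},\qquad y_j:=c^{s_2}_{R_{2k+j},i},\qquad j=1,\dots,2k.$$

Predictions on different instances may be arbitrarily dependent.

## 3 Comparing Two Model Sizes

The true improvement on instance $i$ and its estimate are

$$\Delta\mathrm{Acc}_i:=\mathbb E[c^{s_2}_{R,i}]-\mathbb E[c^{s_1}_{R,i}],\qquad
\widehat{\Delta\mathrm{Acc}}_i:=\frac1{2k}\sum_{j=1}^{2k}(y_j-x_j).$$

For the baseline, the runs of both sizes with $j\le k$ form group $A$, and the others form group $B$. The baseline is the difference between the group averages:

$$\Delta\mathrm{Acc}'_i:=\frac1{2k}\Big(\sum_{j\le k}(x_j+y_j)-\sum_{j>k}(x_j+y_j)\Big).$$

**Sign convention.** The estimate is "larger minus smaller", as in Equation 3 of Zhong et al. and in the proof of their Lemma 1. Their Equation 7, repeated in their Appendix D, prints the opposite order. This is a misprint: with that order, the theorem would fail at threshold $-1$ on a single instance that $s_2$ always gets right and $s_1$ always gets wrong.

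## 4 Bounding the Decaying Fraction

An instance is *decaying* if $\Delta\mathrm{Acc}_i<0$. The quantity of interest is

$$\mathrm{Decay}:=\frac1{|\mathcal T|}\sum_{i\in\mathcal T}\mathbf 1[\Delta\mathrm{Acc}_i<0].$$

For a threshold $t$, the observable quantities are the two left tails

$$\widehat{\mathrm{Decay}}(t):=\frac1{|\mathcal T|}\sum_{i\in\mathcal T}\mathbf 1[\widehat{\Delta\mathrm{Acc}}_i\le t],\qquad
\mathrm{Decay}'(t):=\frac1{|\mathcal T|}\sum_{i\in\mathcal T}\mathbf 1[\Delta\mathrm{Acc}'_i\le t].$$

**Theorem 1** (Zhong et al., 2021). *Let $R_1,\dots,R_{4k}$ be independent. Every real $t$ satisfies*

$$\mathrm{Decay}\ \ge\ \mathbb E\big[\widehat{\mathrm{Decay}}(t)-\mathrm{Decay}'(t)\big].$$

**Proof.** Fix $i$ and put $\tau=2kt$. Pair each smaller model with a larger model from the other group by setting $d_j:=y_{2k+1-j}-x_j$. The differences $d_1,\dots,d_{2k}$ are independent, lie in $\{-1,0,1\}$, and have mean $\Delta\mathrm{Acc}_i$. Reverse their signs one at a time:

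$$S_j:=-d_1-\dots-d_j+d_{j+1}+\dots+d_{2k}.$$

Then $S_0=2k\,\widehat{\Delta\mathrm{Acc}}_i$ and $S_k=2k\,\Delta\mathrm{Acc}'_i$.

For every real $z$ and every $d\in\{-1,0,1\}$,

$$\mathbf 1[z+d\le\tau]-\mathbf 1[z-d\le\tau]=-d\cdot\mathbf 1[\tau-1<z\le\tau+1],\tag{1}$$

because both sides are odd in $d$ and they agree at $d=1$.

Write $S_{j-1}=z_j+d_j$ and $S_j=z_j-d_j$. Here $z_j$ is a signed sum of the other differences, so it is independent of $d_j$. Apply (1) to $(z_j,d_j)$, take expectations, and sum over $j=1,\dots,k$. The left side telescopes, giving

$$\mathbb P[\widehat{\Delta\mathrm{Acc}}_i\le t]-\mathbb P[\Delta\mathrm{Acc}'_i\le t]
=-\Delta\mathrm{Acc}_i\sum_{j=1}^k\mathbb P[\tau-1<z_j\le\tau+1].\tag{2}$$

The left side is at most $1$, and the right side is at most $0$ unless $\Delta\mathrm{Acc}_i<0$. Their common value is therefore at most $\mathbf 1[\Delta\mathrm{Acc}_i<0]$. Averaging over $i$ proves the theorem. $\square$

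### 4.1 Binomial Dominance + Coupling

The final averaging step is the same as in Zhong et al. The substance of the theorem is the comparison of two tails on a single instance, which is their Lemma 1. Their argument for it has three steps:

1. Identify the law of each statistic as a scaled, signed sum of four independent binomial variables.
2. Invoke the theorem that $\mathrm{Binom}(k,q)$ stochastically dominates $\mathrm{Binom}(k,p)$ when $q\ge p$.
3. Transfer this order to the two statistics, using the facts that negation reverses dominance and independent sums preserve it.

Step 2 is quoted there without proof, and the facts in step 3 are left implicit. The shortest self-contained version that we know handles both by the coupling in Klenke and Mattner (2010). It introduces uniform variables, builds a copy of each statistic from them, checks that each copy has the right law, and compares the copies pointwise.

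Our proof replaces all three steps by summing identity (1). It works with the observed outcomes and never determines the law of either statistic. Even the two individual accuracies play no role, since only their difference enters. The earlier proof is also short on the page; the saving is in what has to be known or constructed to complete it (Table 1).

| | Original proof | Completed by coupling | This proof |
|---|---|---|---|
| Ordering results quoted | binomial order, closure rules | none | none |
| Additional randomness | none | uniform variables | none |
| Distributional information used | laws of both statistics | laws of both copies | range and mean of $d_j$ |
| Independence used | $4k$ runs | $4k$ runs | $2k$ pairs |
| Conclusion for one instance | inequality | inequality | identity |

*Table 1: What each proof of Theorem 1 uses and what it delivers.*

### 4.2 Understanding the Identity

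Equation (2) shows what the estimator measures. Let $w_i(t)\ge0$ denote the sum of probabilities on its right side. Averaging over instances gives

$$\mathbb E\big[\widehat{\mathrm{Decay}}(t)-\mathrm{Decay}'(t)\big]
=\frac1{|\mathcal T|}\sum_{i\in\mathcal T}w_i(t)\,(-\Delta\mathrm{Acc}_i).\tag{3}$$

Each instance thus contributes its true loss of accuracy times a nonnegative weight, and no contribution exceeds $1$.

For example, take $k=1$ and $t=-1$, and let the smaller and larger sizes have accuracies $p$ and $q$ on instance $i$. Then $z_1=d_2$, so $w_i(-1)=\mathbb P[d_2=-1]=p(1-q)$. The instance contributes $(p-q)\,p(1-q)$, which equals $1$ when $p=1$ and $q=0$.

The proof also never uses independence between the two runs within a pair. It therefore establishes the following statement without change.

**Corollary 2.** *Theorem 1 and Equation (3) hold whenever the $2k$ pairs $(R_j,R_{4k+1-j})$, $j=1,\dots,2k$, are mutually independent. The two seeds within a pair may be dependent, or even equal.*

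For instance, a smaller model and its larger partner may see the training data in the same order. The four binomial counts in the original argument need not be independent in that design.

## 5 Discussion and Future Directions

Theorem 1 follows from the linearity of odd functions on $\{-1,0,1\}$, applied to $k$ sign changes. The proof also shows where the theorem's two restrictions enter.

**Binary outcomes.** If several finetuning runs share a pretraining seed, the independent units are their averages. Differences of averages can take values outside $\{-1,0,1\}$, where (1) fails. This is a real obstruction: Zhong et al. (2021, Appendix D.1) give a counterexample to the tail comparison in that setting. Bounding the error in (1) for such differences might yield an approximate guarantee.

**Fixed thresholds.** Taking expectations in (1) treats $t$ as a constant. Like the original theorem, our result holds for each fixed threshold and makes no claim about a threshold selected from the same predictions.
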